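# A Short Proof of the Smoothing Property for Tree-Coupled Saddle-Point Systems with Positive Definite Schur Complement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Hansknecht, Heinzelreiter, Pearson, and Potschka on symmetric tree-coupled saddle-point systems: if the Schur complement exists and is positive definite, then its vertex-based block Jacobi iteration has spectral radius below one. We derive this from one orthogonality relation and the theorem of Pythagoras. The proof bounds the modulus of an eigenvalue directly, without showing that the spectrum is real or symmetric and without treating its two ends separately. Under the same assumptions, the argument also gives a sharp bound for arc-based blocks, for which the iteration can diverge.

## 1 Introduction

Linear systems of the form

$$
\begin{pmatrix}\mathcal B&\mathcal C^T\\ \mathcal C&-\mathcal D\end{pmatrix}
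\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}h\\f\end{pmatrix}
\tag{1}
$$

are commonly solved by way of the Schur complement $\mathcal S:=\mathcal C\mathcal B^{-1}\mathcal C^T+\mathcal D$ (see [1] for an overview). Hansknecht, Heinzelreiter, Pearson, and Potschka [4] study the case in which (1) consists of subsystems coupled along the arcs of a tree. Their multi-level preconditioners use a block-diagonal part $\mathcal S_{\mathrm{diag}}$ of $\mathcal S$ as a smoother. The analysis rests on the *smoothing property* [4, Theorem 4.1]: if $\mathcal S$ is symmetric positive definite, then

$$
\rho(\mathbb I-\mathcal S_{\mathrm{diag}}^{-1}\mathcal S)<1,
$$

where $\rho$ denotes the spectral radius.

This statement belongs to the classical theory of matrices with Young's *Property A* [10] and its block version [9, Ch. 4], and several proofs are available. One can show that the eigenvalues are real and less than one, and then use their symmetry about zero. Alternatively, a change of signs shows that $2\mathcal S_{\mathrm{diag}}-\mathcal S$ is positive definite, after which one concludes directly, as in [4], or by the Householder–John theorem [3, Theorem 4.12]. Other routes pass through the *strengthened Cauchy–Schwarz inequality* [2] or the square of the iteration matrix [6, Sec. 2.1].

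In this paper we give a proof that needs none of these intermediate results. We split an eigenvector into its even and odd parts. If the eigenvalue had modulus at least one, the shorter part would be the hypotenuse of a right triangle with a leg at least as long as the longer part. Section 2 contains this proof and compares it with the shortest earlier argument known to us. Section 3 treats arc-based blocks. No result of [4] is used.

### 1.1 Notation and Definitions

Let $\mathbb D=(\mathbb V,\mathbb A)$ be a tree with vertices $1,\dots,N$ and arcs $a_1,\dots,a_M$, $M\ge1$, directed away from a root. An arc $(i,j)$ has *tail* $i$ and *head* $j$. The *depth* of a vertex is its distance from the root, and a vertex is *inner* if it is the tail of some arc. We call an arc *even* or *odd* according to the depth of its tail.

The real system (1) is *tree-coupled* if

$$
\mathcal B=\operatorname{blkdiag}(B_1,\dots,B_N),\qquad
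\mathcal D=\operatorname{blkdiag}(D_1,\dots,D_M),\qquad
\mathcal C=(\mathcal C_{k,i}),
$$

where $\mathcal C_{k,i}=0$ unless $i$ is an endpoint of $a_k$. The matrix $\mathcal S$ then has one block for each pair of arcs, namely

$$
\mathcal S^a_{k,k'}=\sum_{i\in\mathbb V}\mathcal C_{k,i}B_i^{-1}\mathcal C_{k',i}^T+\delta_{kk'}D_k .
\tag{2}
$$

Grouping the arcs by their tails gives the *vertex-based* partition, whose block diagonal is $\mathcal S_{\mathrm{diag}}$. Thus $\mathcal S_{\mathrm{diag}}$ retains $\mathcal S^a_{k,k'}$ when $a_k$ and $a_{k'}$ have the same tail, and is zero elsewhere.

### 1.2 Assumptions

Our hypotheses are exactly those of [4, Theorem 4.1].

**Assumption 1.** System (1) is tree-coupled with symmetric $B_i$ and $D_k$, the $B_i$ are invertible, and $\mathcal S$ is positive definite.

The $B_i$ and $D_k$ may be indefinite. By Assumption 1, $p^*\mathcal Sq$ is an inner product on complex vectors, and we write $\|p\|:=(p^*\mathcal Sp)^{1/2}$ for its norm. Principal submatrices of $\mathcal S$ are positive definite, so all block diagonals used below are invertible.

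## 2 Vertex-Based Smoothing

We begin with the only property of the tree that we need. By (2), the block $\mathcal S^a_{k,k'}$ vanishes unless the two arcs share a vertex. Distinct arcs never share a head, so two arcs that meet either have the same tail or follow one another. In the latter case they have opposite parity. Listing the even arcs first, we therefore have

$$
\mathcal S=\begin{pmatrix}\mathcal S_{\mathrm{even}}&\mathcal F\\ \mathcal F^T&\mathcal S_{\mathrm{odd}}\end{pmatrix},
\qquad
\mathcal S_{\mathrm{diag}}=\begin{pmatrix}\mathcal S_{\mathrm{even}}&0\\0&\mathcal S_{\mathrm{odd}}\end{pmatrix},
\tag{3}
$$

where the second block row and column may be empty. The *even* and *odd parts* of a vector $(v_1,v_2)$ partitioned in this way are $(v_1,0)$ and $(0,v_2)$.

**Theorem 2.1.** *Under Assumption 1, we have $\rho(\mathbb I-\mathcal S_{\mathrm{diag}}^{-1}\mathcal S)<1$.*

*Proof.* Suppose that $\mathcal Sv=(1-\lambda)\mathcal S_{\mathrm{diag}}v$ for some $v\ne0$ and some $\lambda\in\mathbb C$ with $|\lambda|\ge1$. Write $v=u+w$ as the sum of its two parts, named so that $\|w\|\le\|u\|$. Then $u\ne0$, and $z:=\lambda u+w$ is non-zero because $u$ and $w$ have disjoint supports.

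By (3) we have $u^*\mathcal S_{\mathrm{diag}}v=u^*\mathcal Su$. Multiplying the eigenvalue equation by $u^*$ thus gives $u^*\mathcal S(u+w)=(1-\lambda)u^*\mathcal Su$, that is, $u^*\mathcal Sz=0$. Pythagoras now yields the contradiction

$$
\|w\|^2=\|z-\lambda u\|^2=\|z\|^2+|\lambda|^2\|u\|^2>\|u\|^2. \qquad\square
$$

**Corollary 2.2.** *Under Assumption 1, the iteration $y^{(k+1)}=y^{(k)}+\mathcal S_{\mathrm{diag}}^{-1}(g-\mathcal Sy^{(k)})$ converges to $\mathcal S^{-1}g$ for all $g$ and $y^{(0)}$.*

*Proof.* Each step multiplies the error by $\mathbb I-\mathcal S_{\mathrm{diag}}^{-1}\mathcal S$, and the powers of a matrix with spectral radius below one tend to zero. $\square$

### 2.1 Restricted and Super-Node Smoothers

The multi-level methods of [4] also restrict $\mathcal S$ to subsets of the inner vertices and merge neighboring vertices into *super-nodes*. The same proof covers both operations.

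**Corollary 2.3.** *Let Assumption 1 hold, and partition a non-empty set of inner vertices into groups, each inducing a connected subgraph of $\mathbb D$. Let $\mathcal T$ be the principal submatrix of $\mathcal S$ belonging to the arcs leaving these vertices, and let $\mathcal T_{\mathrm{diag}}$ be its block diagonal with one block per group. Then $\rho(\mathbb I-\mathcal T_{\mathrm{diag}}^{-1}\mathcal T)<1$.*

*Proof.* Deleting the other vertices and contracting each group leaves a forest, which we color properly with two colors. Arcs that meet have equal or adjacent tails, so distinct groups of the same color are not coupled in $\mathcal T$. Ordered by color, $\mathcal T$ and $\mathcal T_{\mathrm{diag}}$ therefore have the form (3). Moreover, $\mathcal T$ is symmetric positive definite. The proof of Theorem 2.1 used nothing else. $\square$

### 2.2 Comparison with Earlier Proofs

The proof in [4] first uses a matrix square root to show that the spectrum is real. It then excludes $\lambda\ge1$ by a definiteness argument, and $\lambda\le-1$ by a second one, based on a congruence between $\mathcal S$ and $2\mathcal S_{\mathrm{diag}}-\mathcal S$.

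The shortest earlier proof known to us is the folklore condensation of this argument. Given an eigenpair $(\lambda,v)$, one obtains $\tilde v$ by negating the odd part of $v$ and verifies that

$$
v^*\mathcal Sv=(1-\lambda)\,v^*\mathcal S_{\mathrm{diag}}v,\qquad
\tilde v^*\mathcal S\tilde v=v^*(2\mathcal S_{\mathrm{diag}}-\mathcal S)v=(1+\lambda)\,v^*\mathcal S_{\mathrm{diag}}v .
$$

Since $\mathcal S$ and $\mathcal S_{\mathrm{diag}}$ are positive definite, the first identity shows that $\lambda$ is real and less than $1$. The second shows that $\lambda>-1$.

Even in this form, the argument has four components: reality of $\lambda$, an upper bound, the sign-change identity, and a lower bound. Our proof replaces them by the choice of the longer part and one orthogonality relation. It uses only one of the two block rows of the eigenvalue equation, and makes a single estimate in a single norm. It is much shorter than the proof in [4]. The condensed proof has about the same length as ours, so the simplification there lies in having fewer intermediate facts to establish.

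The individual devices are classical. The even–odd splitting is Young's [10] and is also used in [4]. Selecting the largest component of an eigenvector is the standard proof of Gershgorin's theorem (see [7]). Testing a two-block eigenvalue equation against one part of the eigenvector occurs in Hotelling's derivation of canonical correlations [5]. The view of the two blocks as subspaces meeting at a positive angle underlies the strengthened Cauchy–Schwarz inequality [2]. These last two are the closest relatives of our argument. We contribute only the combination, which we have not seen in print, although an earlier appearance of so elementary an argument cannot be excluded.

## 3 Arc-Based Smoothing

One may also use the finer block diagonal $\mathcal S^a_{\mathrm{diag}}:=\operatorname{blkdiag}(\mathcal S^a_{1,1},\dots,\mathcal S^a_{M,M})$. A remark in Section 4 of the preprint of [4] says that the theory applies to either partition. For the smoothing property this needs qualification, since three arcs at one vertex can be mutually coupled, and then no splitting of the form (3) exists.

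Choosing the longest part of an eigenvector still works, and gives the correct bound. The result is a strict form of the coloring estimate from additive Schwarz theory [8, Ch. 2].

**Theorem 3.1.** *Let Assumption 1 hold, and suppose that at most $\Delta$ arcs meet at any vertex, where $\Delta\ge2$ is an integer. Then*

$$
\rho\big(\mathbb I-(\mathcal S^a_{\mathrm{diag}})^{-1}\mathcal S\big)<\Delta-1 .
$$

*For each $\Delta$, no smaller constant is valid for all such systems.*

*Proof.* Working downwards from the root, give the arcs leaving each vertex distinct colors that also differ from the color of the arc entering it, if any. This requires at most $\Delta$ colors, and arcs of the same color do not meet.

Split an eigenvector with eigenvalue $\lambda$ by color as $v=u+w_1+\dots+w_{\Delta-1}$, where $u$ is a longest part. By (2) we have $u^*\mathcal S^a_{\mathrm{diag}}v=u^*\mathcal Su$, so multiplying the eigenvalue equation by $u^*$ gives

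$$
\lambda\|u\|^2=-\sum_{j=1}^{\Delta-1}u^*\mathcal Sw_j .
$$

Each $w_j$ is no longer than $u$, and is either zero or linearly independent of $u$. The Cauchy–Schwarz inequality therefore gives $|u^*\mathcal Sw_j|<\|u\|^2$, and hence $|\lambda|<\Delta-1$.

For sharpness, take a root with $\Delta$ leaves and scalar blocks. Let $B_i=1$ at the root and $B_i=1/\varepsilon$ at the leaves, where $\varepsilon>0$. Set $D_k=0$, and let $\mathcal C_{k,i}$ be $1$ at the tail and $-1$ at the head of $a_k$. With $e=(1,\dots,1)^T$, we obtain

$$
\mathcal S=ee^T+\varepsilon\mathbb I,\qquad \mathcal S^a_{\mathrm{diag}}=(1+\varepsilon)\mathbb I .
$$

Assumption 1 holds, and $e$ is an eigenvector of the iteration matrix with eigenvalue $-(\Delta-1)/(1+\varepsilon)$. Letting $\varepsilon\to0$ proves the claim. $\square$

For $\Delta=3$ and $\varepsilon=1/2$ this eigenvalue is $-4/3$. The grouping of arcs by their tails therefore cannot be dropped from Theorem 2.1.

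## 4 Conclusion

We proved the smoothing property of [4], under its original assumptions, by applying the theorem of Pythagoras once to the parts of an eigenvector. The proof also covers the restricted and super-node smoothers. For arc-based blocks the same idea gives the sharp bound $\Delta-1$, so Assumption 1 alone does not ensure convergence once three arcs may meet at a vertex.
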